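\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}\,}{{\mbox{\,$\blacksquare$}\par}}
\allowdisplaybreaks

\title{The Aggregation Memory of One-Message Private Set Union}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the private set union (PSU) phase of the federated submodel learning scheme of Wang and Ulukus, each of $C$ clients sends one masked answer. The server folds the answers into a running aggregate of about $K\log C$ bits, where $K$ is the number of submodels. This aggregate is what a database must store, and what is routed between databases. Without privacy, $K$ bits would suffice. We ask how small the aggregate can be when the clients share randomness and all answers together reveal only the union. The answer depends on the arrival order. If the aggregate must be independent of the order, the optimal memory is $\log C+O(1)$ bits per submodel. If the order is fixed in advance and $K/\log C\to\infty$, it is $(1+o(1))\log\log C$ bits per submodel. If the order is free within scheduled batches of $W$ clients, it is $\Theta(\log W+\log\log C)$ bits per submodel as $K\to\infty$. The converses allow nonlinear schemes, unlimited upload and vanishing error. The schemes have zero error and perfect privacy, and assume no drop-outs. The fixed-order scheme has an upload that is linear in $K$ but quasi-polynomial in $C$, and batching multiplies this upload by a factor exponential in $W$ and quasi-polynomial in $C$.
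\end{abstract}

\section{Introduction}
In federated submodel learning (FSL), a model is split into $K$ submodels, and each of $C$ clients trains those that match its data \cite{Niu}. The server needs the union of the clients' index sets, but it should not learn who wants a submodel, or how many clients do. Wang and Ulukus \cite{WU} address this private set union (PSU) problem with information theoretic tools. Each client scales and masks its incidence vector over a field of characteristic larger than $C$. Each of two databases adds up the answers that it receives. The databases cannot talk to each other, so a client carries each partial sum across.

Thus, a database in \cite{WU} never has to keep individual answers. It keeps a running aggregate, and only this aggregate passes through the routing client. The aggregate has about $\log C$ bits per submodel, whereas a running union in the clear has one. In this paper, we ask how much of this overhead is forced by privacy.

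Earlier work on this kind of problem measures the length of the answers. One-message PSU consists of $K$ copies of the $C$-party OR function in the private simultaneous messages model \cite{FKN,IK}. Feige, Kilian and Naor \cite{FKN} gave the scheme with about $\log C$ bits per client and copy. For two clients, Data, Prabhakaran and Prabhakaran \cite{DPP} proved that $\log 3$ bits per copy are necessary, and Zhao and Sun \cite{ZS} developed algebraic schemes for other two-party functions. For many clients and $K=1$, Holmgren and Wu \cite{HW} proved a superlinear bound on the total length, and Ball, Crawford-Kahrl, Podolskii and Prior \cite{BCPP} proved the sharp bound $(1-o(1))C\log C$.

The last result is the closest to ours. A server with $M$ bits of memory uses an answer only through a transition table of $M2^M$ bits. Hence \cite{BCPP} implies $M\geq(1-o(1))\log\log C$ for zero-error schemes. This bound does not grow with $K$, and it is weaker than the trivial bound $M\geq K$ once $K>\log\log C$. Servers with a running state also appear in one-pass secure computation \cite{HLP,GMRW}, where each client interacts with the server and security is computational. Memory lower bounds under differential privacy are given in \cite{ELM}.

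We show that the memory per submodel is $\log C+O(1)$ for every optimal aggregate that is independent of the arrival order. So sums are within an additive constant of the best possible. With a fixed arrival order, however, the optimum is exponentially smaller, namely $(1+o(1))\log\log C$ for large $K$. We are not aware of an earlier perfectly private, zero-error scheme with $o(\log C)$ bits per submodel, or of an earlier lower bound that stays unbounded in $C$ after amortizing over $K$.

Both results come from tracking how the server forgets. A server that never discards information ends up storing the position at which each index first appeared, which takes $\log C$ bits per index. A private server may discard information, but only in amounts that do not depend on the inputs. With a fixed order, it can discard a little at each of $\log C$ time scales. With an order-independent aggregate, there are no separate time scales to use.

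We borrow several tools. We hide a layered computation by randomly relabeling its layers, following Kilian \cite{Kilian} and \cite{FKN}. The use of auxiliary registers that are written by addition comes from reversible computation and register programs \cite{Bennett,BC}. Our converse evaluates input-independent entropies under several input distributions, as in \cite{DPP}.

\section{Problem Formulation}
All logarithms are base 2, all alphabets are finite, and $[n]=\{1,\dots,n\}$. There are $C\geq2$ clients. Client $i$ holds $\Gamma_i\subseteq[K]$, and $\Gamma=\Gamma_1\cup\dots\cup\Gamma_C$. The clients share randomness $\mathcal R$, which is independent of the sets and unknown to the server. Any private coins are included in $\mathcal R$. Client $i$ sends one answer $A_i$, which is an arbitrary function of $(\Gamma_i,\mathcal R)$. We write $A_B=(A_i:i\in B)$. Clients neither drop out nor collude with the server.

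A curious server may record every answer. We therefore require that any two inputs with the same union produce identically distributed answers,
\begin{align}\label{privacy}
\text{[privacy]}\qquad \Gamma=\tilde\Gamma\quad\Longrightarrow\quad A_{[C]}\sim\tilde A_{[C]}.
\end{align}

Next, we describe how the server decodes. Let $W$ divide $C$, and split $[C]$ into consecutive batches of $W$ clients. The batches arrive in order, and the clients of a batch arrive in any order. A set $B\subseteq[C]$ is \emph{admissible} if it consists of zero or more complete initial batches and a subset of the next batch. There are two extreme cases.
\begin{itemize}
\item A scheme is \emph{scheduled} if $W=1$. The admissible sets are $\emptyset,[1],\dots,[C]$.
\item A scheme is \emph{order-free} if $W=C$. Every set is admissible. The sums in \cite{WU} are of this type.
\end{itemize}

For each admissible $B$, the server has an aggregate $Z_B\in\mathcal Z_B$, and $Z_\emptyset$ is a constant. Whenever $i\notin B$ and both $B$ and $B\cup\{i\}$ are admissible, a fixed function $g_{B,i}$ performs the update,
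\begin{align}\label{update}
\text{[aggregation]}\qquad Z_{B\cup\{i\}}=g_{B,i}(Z_B,A_i).
\end{align}
In particular, $Z_B$ is a function of $A_B$, and it does not depend on the order of arrival within a batch. A decoder $\psi$ must recover the union for every input,
\begin{align}\label{reliability}
\text{[reliability]}\qquad \Pr\big[\psi(Z_{[C]})\neq\Gamma\big]\leq\epsilon.
\end{align}
We assume $\epsilon\leq1/2$ and put $\Delta=h(\epsilon)+\epsilon K$, where $h$ is the binary entropy function.

The \emph{memory} of a scheme is $M=\max_B\log|\mathcal Z_B|$. We do not charge for the set $B$, for the answer currently being read, or for computation. Let $M_W(C,K)$ be the least memory of a private scheme with $\epsilon=0$. Independent schemes can be run on disjoint sets of indices, so $M_W(C,K)$ is subadditive in $K$. Hence the \emph{memory rate}
\begin{align}
\mu_W(C)=\lim_{K\to\infty}\frac{M_W(C,K)}{K}
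\end{align}
exists.

\section{Main Results}
Our first result determines the memory of scheduled schemes to first order.

\begin{theorem}\label{thm:scheduled}
Let $d=\lfloor\log C\rfloor$ and $D=\lceil\log C\rceil$. Every private scheduled scheme satisfies
\begin{align}\label{slower}
(d+6)M\geq K\log\big((d+1)!\big)-\binom{d+1}{2}\Delta.
\end{align}
For every integer $k\geq1$, there is a private scheduled scheme with zero error and
\begin{align}\label{supper}
M\leq\big(K+D\lceil K/k\rceil\big)\log(k+1).
\end{align}
Consequently, as $C\to\infty$,
\begin{align}\label{srate}
\log\log C-\log e-o(1)\leq\mu_1(C)\leq\log\log C+\log\log\log C+1+o(1),
\end{align}
and $M_1(C,K)=(1+o(1))K\log\log C$ whenever $K/\log C\to\infty$.
\end{theorem}

The second result shows that order-free schemes cannot achieve this saving.

\begin{theorem}\label{thm:free}
Every private scheme with batch size $W\geq2$ satisfies
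\begin{align}\label{flower}
M\geq K\,\frac{\log(W!)}{W-1}-\frac W2\,\Delta.
\end{align}
For order-free schemes and every $K\geq1$,
\begin{align}\label{frate}
\log C-\log e\leq\frac{M_C(C,K)}{K}\leq\log C+1.
\end{align}
\end{theorem}

The third result covers the batch sizes in between.

\begin{theorem}\label{thm:batch}
As $C\to\infty$, uniformly over the divisors $W$ of $C$,
\begin{align}
\max\{\log W,\log\log C\}-O(1)\leq\mu_W(C)\leq\log W+(1+o(1))\log\log C.
\end{align}
\end{theorem}

Finally, we obtain a sharp bound for servers that never discard information.

\begin{theorem}\label{thm:reversible}
If every map $z\mapsto g_{B,i}(z,a)$ is injective, then $M\geq K\log(C+1)-C\Delta$, even without privacy. If $C+1$ is prime, a private zero-error scheme of this type has $M=K\log(C+1)$.
\end{theorem}

\begin{remark}
The memory is also a routing cost. Suppose that two or more databases serve consecutive groups of clients. Each database can encrypt its aggregate with a one-time pad drawn from server-side common randomness, and pass it on through a client, as in \cite{WU}. The routed message has $M$ bits, and the routing client learns nothing. Our converses bound the largest aggregate over all possible hand-over points. They do not bound the aggregate at one point chosen in advance.
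\end{remark}

\begin{remark}
For $C=2^{20}$, taking $k=63$ in \eqref{supper} gives $\mu_1(C)<8$, whereas \eqref{frate} gives $\mu_C(C)>18.5$.
\end{remark}

\begin{remark}
The scheduled scheme pays for its memory with upload, and we do not propose it for practical use. An answer has at most $(k+1)^{k+D}$ times as many bits as the right side of \eqref{supper}. For \eqref{srate}, this is $K\cdot C^{O((\log\log C)^2)}$. For any fixed $\delta>0$, a constant $k$ already gives rate $\delta\log C+O(1)$ with upload $K\cdot\mathrm{poly}(C)$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:reversible} applies whenever the server multiplies the answers in a finite group, however the clients encode their sets. For zero error, the group must have at least $(C+1)^K$ elements. The case $K=1$ is the familiar width bound for read-once permutation branching programs that compute OR; see \cite{HW} for a discussion of such programs.
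\end{remark}

\section{Examples}
Example~\ref{ex:sum} revisits the sums of \cite{WU}. Examples~\ref{ex:forget} and~\ref{ex:stamp} show the two ingredients of the scheduled scheme.

\begin{example}\label{ex:sum}
\textbf{Sums and their multipliers:} Take the sets $\{1\}$, $\{1,3\}$, $\{1,4\}$, $\{1,3,4\}$ from \cite[Example~3]{WU}. The scheme as written there uses one random multiplier $c\in\mathbb F_5\setminus\{0\}$ for all indices, so the server obtains $(4c,0,2c,2c)$. If one client holds $\{1,3,4\}$ and the others hold nothing, the server obtains $(c,0,c,c)$. The unions agree, but the first and third entries are equal only in the second case. Hence a single multiplier violates \eqref{privacy}. An independent multiplier for each index repairs this without changing the memory; see Section~\ref{sec:sums}.
\end{example}

\begin{example}\label{ex:forget}
\textbf{Forgetting without leaking:} Let $C=2$ and $K=1$, with membership bits $x_1,x_2$. A running union applies the map $s\mapsto s\vee x_i$. Even a relabeled table of this map reveals $x_i$, because the map is a bijection only for $x_i=0$. Instead, create a bit $r=0$, apply
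\begin{align}
(s,r)\mapsto(s+x_1,\ r+x_1),\qquad (s,r)\mapsto\big(s+x_2(1-r),\ r\big)
\end{align}
modulo 2, and delete $r$. Both maps are bijections, and so is the overall map $s\mapsto s+(x_1\vee x_2)$. For every input, the deletion merges the four states into two pairs, and exactly one state of each pair descends from a state with $r=0$. This pattern does not depend on the input. Yet the deletion removes the record of which client came first.
\end{example}

\begin{example}\label{ex:stamp}
\textbf{Stamps:} Applying Example~\ref{ex:forget} recursively costs one bit per index at each of $\log C$ levels. To share this cost among the indices, keep one pointer that counts the clients that brought something new, and stamp each new index with the current pointer. For the sets in Example~\ref{ex:sum}, with $4$ meaning absent, the stamps and the pointer evolve as
\begin{align*}
(4,4,4,4;0)\to(0,4,4,4;1)\to(0,4,1,4;2)\to(0,4,1,2;3)\to(0,4,1,2;3).
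\end{align*}
The range of a stamp depends on the number of indices, and not on $C$. Only the pointer will need a register at each level.
\end{example}

\section{General Achievable Schemes}
\subsection{The Order-Free Scheme}\label{sec:sums}
This is the scheme of \cite{FKN}, applied to each index. Let $q$ be the smallest prime larger than $C$, so that $q\leq2C$. For each $m\in[K]$, independently choose a uniform $c_m\in\mathbb F_q\setminus\{0\}$ and a uniform vector $(u_{1,m},\dots,u_{C,m})$ with sum zero. Client $i$ sends the symbols $u_{i,m}+c_m\mathbf 1[m\in\Gamma_i]$, and the server keeps their sums.

For each $m$, the $C$ symbols are uniform given their sum. The sum is zero if $m\notin\Gamma$, and it is a uniform nonzero element otherwise. Thus the scheme is private, has zero error, and has $M=K\log q$. This proves the upper bound in \eqref{frate} and the last claim of Theorem~\ref{thm:reversible}.

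\subsection{Stamps and Pointers}
We now construct the scheduled scheme for one block of $k$ indices. Identify $\mathbb Z_{k+1}$ with the ordered set $\{0,\dots,k\}$. Let $s\in\mathbb Z_{k+1}^k$ be a stamp vector and let $a\in\mathbb Z_{k+1}$ be a pointer. For $X\subseteq[k]$, let $\tau_{X,a}(s)$ be obtained by exchanging the values $a$ and $k$ in every coordinate $m\in X$. This map is an involution. Define
\begin{align}
\nu_X(s,a)=\begin{cases}a+1,&\text{if $a<k$ and $s_m\geq a$ for some $m\in X$},\\ a,&\text{otherwise}.\end{cases}
\end{align}
The \emph{run} of the sets $X_1,\dots,X_L$ from $(s^0,a^0)$ is given by
\begin{align}
s^j=\tau_{X_j,a^{j-1}}(s^{j-1}),\qquad a^j=\nu_{X_j}(s^{j-1},a^{j-1}).
\end{align}
Let $s^*=(k,\dots,k)$ and $\mathrm{out}(s)=\{m:s_m\neq k\}$.

\begin{lemma}\label{lem:run}
Fix any sets $X_1,\dots,X_L\subseteq[k]$.
\begin{enumerate}
\item[(a)] The run from $(s^*,0)$ satisfies $\mathrm{out}(s^L)=X_1\cup\dots\cup X_L$.
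\item[(b)] For every $a^0$, the map $s^0\mapsto s^L$ is a permutation of $\mathbb Z_{k+1}^k$.
\end{enumerate}
\end{lemma}

\begin{Proof}
(a) Let $U$ be the union of the sets read so far. We claim that $a\leq|U|$, that $s_m<a$ for $m\in U$, and that $s_m=k$ for $m\notin U$. This holds initially. If the next set is contained in $U$, nothing changes. Otherwise $a\leq|U|<k$. The new indices then receive the stamp $a$, the old stamps are untouched, and the pointer grows by one. So the claim is preserved, and it implies (a).

(b) The pointer never decreases, so steps $j,\dots,L$ exchange only values that are at least $a^{j-1}$. Hence $s^{j-1}_m\geq a^{j-1}$ if and only if $s^L_m\geq a^{j-1}$. It follows that $a^j=\nu_{X_j}(s^L,a^{j-1})$. Thus $s^L$ and $a^0$ determine all the pointers. Undoing the exchanges in reverse order recovers $s^0$.
\end{Proof}

Part (b) covers stamp vectors that no actual execution reaches. We need this because the server will see complete transition tables.

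\subsection{Oblivious Programs}
A \emph{program on $V$} assigns to each input a sequence of maps
\begin{align}
V=V_0\xrightarrow{f_1}V_1\xrightarrow{f_2}\cdots\xrightarrow{f_L}V_L=V
\end{align}
whose composite $P$ is a permutation. The sets $V_l$ do not depend on the input. We mark the objects that belong to a second input with a tilde. The program is \emph{oblivious} if, for any two inputs and any permutation $\alpha$ of $V$, there are permutations $\pi_l$ of $V_l$ such that
\begin{align}\label{relabel}
\pi_0=\alpha,\qquad \tilde f_l\,\pi_{l-1}=\pi_l\,f_l\quad\text{for all }l\in[L].
\end{align}
In that case, necessarily $\pi_L=\tilde P\alpha P^{-1}$.

\begin{lemma}\label{lem:oblivious}
The following programs are oblivious.
\begin{enumerate}
\item[(a)] A single input-dependent permutation.
\item[(b)] A concatenation of oblivious programs on the same set.
\item[(c)] The map $y\mapsto(y,0)$ from $V$ to $V\times S$, where $0\in S$ is fixed, followed by an oblivious program on $V\times S$ and the projection onto $V$, provided that the overall composite is a permutation for every input.
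\end{enumerate}
\end{lemma}

\begin{Proof}
For (a), take $\pi_1=\tilde f_1\alpha f_1^{-1}$. For (b), start each program with the last permutation obtained for the preceding one.

For (c), let $Q$ be the composite of the inner program, and let $P$ be the overall composite. Both are permutations. Hence the sets
\begin{align}
\mathcal F_y=Q^{-1}\big(\{P(y)\}\times S\big),\qquad y\in V,
\end{align}
partition $V\times S$ into classes of size $|S|$. By the definition of $P$, we have $(y,0)\in\mathcal F_y$. The same statements hold for the second input. So there is a permutation $\hat\alpha$ of $V\times S$ that, for every $y$, maps $\mathcal F_y$ onto $\tilde{\mathcal F}_{\alpha(y)}$ and maps $(y,0)$ to $(\alpha(y),0)$.

The latter property is \eqref{relabel} for the first map. Apply the obliviousness of the inner program, starting from $\hat\alpha$. Its last permutation is $\tilde Q\hat\alpha Q^{-1}$, which maps $\{P(y)\}\times S$ onto $\{\tilde P(\alpha(y))\}\times S$. Thus \eqref{relabel} also holds for the projection, with final permutation $\tilde P\alpha P^{-1}$.
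\end{Proof}

\subsection{The Scheduled Scheme}\label{sec:scheduled}
Add fictitious clients with empty sets until there are $2^D$ clients. Halve the integer interval $(0,2^D]$ repeatedly to obtain the dyadic intervals. Each $t\in[2^D-1]$ is the midpoint $(u+v)/2$ of exactly one dyadic interval $J_t=(u,v]$. We attach a register $r_t\in\mathbb Z_{k+1}$ to it.

For a dyadic interval $J=(u,v]$, let $V_J$ be the set of all joint values of $s$ and of the registers $r_t$ with $J_t\supsetneq J$. Each endpoint of a half is the midpoint or an endpoint of its parent. By induction, these registers therefore include $r_u$ unless $u=0$, and $r_v$ unless $v=2^D$. We read $r_0$ as $0$, and we skip additions to $r_{2^D}$. Define a sequence of maps $\mathcal P_J$ from $V_J$ to $V_J$ as follows.
\begin{itemize}
\item If $J=\{i\}$, then $\mathcal P_J$ is the single step
\begin{align}\label{step}
(s,r_i)\leftarrow\big(\tau_{\Gamma_i,r_{i-1}}(s),\ r_i+\nu_{\Gamma_i}(s,r_{i-1})\big).
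\end{align}
\item If $J=J_t$ has halves $J'$ and $J''$, then $V_{J'}=V_{J''}=V_J\times\mathbb Z_{k+1}$. Here $\mathcal P_J$ creates $r_t=0$, runs $\mathcal P_{J'}$, runs $\mathcal P_{J''}$, and deletes $r_t$.
\end{itemize}

\begin{lemma}\label{lem:program}
Let $J=(u,v]$, and let the run of $\Gamma_{u+1},\dots,\Gamma_v$ from $(s,r_u)$ end in $(s',a')$. The composite of $\mathcal P_J$ replaces $s$ by $s'$, adds $a'$ to $r_v$, and changes nothing else. Moreover, $\mathcal P_J$ is an oblivious program.
\end{lemma}

\begin{Proof}
The first claim is \eqref{step} when $J$ is a singleton. If $J=J_t$, the register $r_t$ starts at zero. By induction, it holds the final pointer of the first half when the second half begins. So the second half continues the same run, which proves the first claim.

The composite leaves $r_u$ unchanged. By Lemma~\ref{lem:run}(b), its output therefore determines $s$, then $a'$, and then the old value of $r_v$. So the composite is a permutation. Obliviousness now follows from Lemma~\ref{lem:oblivious} by induction on $|J|$.
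\end{Proof}

Let $\mathcal P$ be the program for $(0,2^D]$, and let $P$ be its composite. Restrict its starting point to $s^*$, and append the map $\mathrm{out}$. Cut the resulting sequence just after the step of each client $i<C$. This gives maps
\begin{align}
\{s^*\}\xrightarrow{h_1}V_{\{1\}}\xrightarrow{h_2}\cdots\xrightarrow{h_{C-1}}V_{\{C-1\}}\xrightarrow{h_C}2^{[k]},
\end{align}
where $h_i$ depends only on $\Gamma_i$. The common randomness consists of independent uniform permutations $\rho_i$ of $V_{\{i\}}$ for $i\in[C-1]$. Let $\rho_0$ and $\rho_C$ be identity maps. Client $i$ sends the table of the map $A_i$ below, and the server looks up one entry,
\begin{align}
A_i=\rho_i\,h_i\,\rho_{i-1}^{-1},\qquad Z_\emptyset=s^*,\qquad Z_{[i]}=A_i(Z_{[i-1]}).
\end{align}

\paragraph{Reliability:} The permutations cancel, so $Z_{[C]}=\mathrm{out}(P(s^*))$. This equals $\Gamma$ by Lemmas~\ref{lem:program} and~\ref{lem:run}(a).

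\paragraph{Privacy:} Take two inputs with the same union. Let $\beta$ exchange $P(s^*)$ and $\tilde P(s^*)$, and fix every other stamp vector. Then $\mathrm{out}\circ\beta=\mathrm{out}$, and $\alpha=\tilde P^{-1}\beta P$ fixes $s^*$. Apply \eqref{relabel} to $\mathcal P$ with this $\alpha$. The last permutation is $\beta$. Let $\sigma_i$ be the permutation obtained at the $i$th cut, and let $\sigma_0$ and $\sigma_C$ be identity maps. Then $\tilde h_i=\sigma_ih_i\sigma_{i-1}^{-1}$ for all $i$, and so
\begin{align}
\tilde A_i=(\rho_i\sigma_i)\,h_i\,(\rho_{i-1}\sigma_{i-1})^{-1}.
\end{align}
The permutations $\rho_i\sigma_i$, $i\in[C-1]$, are again independent and uniform. This proves \eqref{privacy}.

\paragraph{Memory and upload:} Each singleton lies strictly inside $D$ dyadic intervals, so $|V_{\{i\}}|=(k+1)^{k+D}$. Each table has at most this many entries. For general $K$, run independent copies on $\lceil K/k\rceil$ blocks of at most $k$ indices. This proves \eqref{supper}.

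Taking $k=\lceil D\log D\rceil$ gives
\begin{align}\label{choice}
\mu_1(C)\leq\Big(1+\frac Dk\Big)\log(k+1)\leq\log D+\log\log D+1+o(1),
\end{align}
which is the upper bound in \eqref{srate}. If $K/D\to\infty$, take $k=\min\{K,\lceil D\log D\rceil\}$. Then $D\lceil K/k\rceil\leq2DK/k=o(K)$, and \eqref{supper} is at most $(1+o(1))K\log\log C$.

\subsection{The Scheme for Batches}
Treat each batch as one client that holds the union of the batch, and pad to $2^D$ clients as before. For each real batch, replace step \eqref{step} by the following four operations.
\begin{enumerate}
\item Create a vector of counters in $\mathbb Z_{W+1}^k$ with value zero.
\item Add the incidence vectors of the clients of the batch, one at a time.
\item Apply \eqref{step}, with the support of the counter vector as the set.
\item Delete the counters.
\end{enumerate}
Operations 2 and 3 consist of permutations. Counters that start at zero do not overflow, so the composite is the original step. By Lemma~\ref{lem:oblivious}, the whole program remains oblivious. Now only the additions in operation 2 depend on the inputs.

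For an admissible $B\notin\{\emptyset,[C]\}$, consider the last batch that meets $B$. Let $Z_B$ be the state during operation 2 of that batch, once exactly its clients in $B$ have been added, relabeled by an independent uniform permutation $\rho_B$. This is well defined because additions commute. As before, $Z_\emptyset=s^*$ and $Z_{[C]}$ is the output. Client $i$ sends the relabeled table of every admissible transition from $B$ to $B\cup\{i\}$. There are $2^{W-1}$ such tables.

For privacy, take two inputs with the same union. Obtain the permutations in \eqref{relabel} as in Section~\ref{sec:scheduled}, with each batch in increasing order. Fix a batch, and let $\pi$ be the permutation obtained just after its counters are created. For a subset $S$ of the batch, let $t_S$ be the map that adds the incidence vectors of $S$, and put $\sigma_S=\tilde t_S\pi t_S^{-1}$. When $S$ is the whole batch, this is the permutation already obtained there. Since additions commute,
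\begin{align}
\tilde t_{\{i\}}\,\sigma_S=\sigma_{S\cup\{i\}}\,t_{\{i\}}\qquad\text{for every $i\notin S$ in the batch}.
\end{align}
Thus one permutation for each admissible set carries all tables of the first input to those of the second. The uniform $\rho_B$ absorb these permutations, which proves \eqref{privacy}.

The counters add $\log(W+1)$ bits per index to \eqref{choice}. This proves the upper bound in Theorem~\ref{thm:batch}.

\section{Converse Proofs}
\subsection{Nested Inputs}
Fix admissible sets $\emptyset=B_0\subset B_1\subset\dots\subset B_p$ and clients $i_j\in B_j\setminus B_{j-1}$. Let $L_1,\dots,L_K$ be uniform on $[p+1]$, independent of each other and of $\mathcal R$. Define the nested sets
\begin{align}
G_j=\{m\in[K]:L_m\leq j\},\qquad j\in[p].
\end{align}
They determine all the $L_m$, so $H(G_1,\dots,G_p|\mathcal R)=K\log(p+1)$.

We run $p$ experiments with the same $\mathcal R$ and the same sets $G_j$. In experiment $j$, client $i_l$ holds $G_l$ for each $l\leq j$, and all other clients hold the empty set. Let $U_j$ be the value of $Z_{B_j}$ in experiment $j$. Since $i_{j+1}\notin B_j$, it is also the value of $Z_{B_j}$ in experiment $j+1$.

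The union in experiment $j$ is $G_j$. The answers from outside $B_j$ are functions of $\mathcal R$, so $(U_j,\mathcal R)$ determines the final aggregate. By \eqref{reliability} and Fano's inequality, $H(G_j|U_j,\mathcal R)\leq\Delta$. The chain rule now gives
\begin{align}
K\log(p+1)&\leq H(U_p,G_p,U_{p-1},G_{p-1},\dots,U_1,G_1|\mathcal R)\notag\\
&\leq H(U_p|\mathcal R)+\sum_{j=1}^{p-1}H(U_j|U_{j+1},G_{j+1},\mathcal R)+p\Delta.\label{peel}
\end{align}
The first term is what the server remembers, and the sum is what it has forgotten.

\paragraph{Proof of Theorem~\ref{thm:reversible}:} Take $p=C$, $B_j=[j]$ and $i_j=j$. In experiment $j+1$, the pair $(G_{j+1},\mathcal R)$ determines $A_{j+1}$. By injectivity, $A_{j+1}$ and $U_{j+1}$ determine $U_j$. So the sum in \eqref{peel} vanishes, while $H(U_C|\mathcal R)\leq M$.\hfill$\blacksquare$

\subsection{The Effect of Privacy}
The answers $A_{[C-1]}$ do not depend on $\Gamma_C$, and setting $\Gamma_C=[K]$ makes all unions equal. By \eqref{privacy}, $A_{[C-1]}$ therefore has the same distribution for \emph{all} inputs. It also has this distribution in each of the experiments above. For an admissible $B\subseteq[C-1]$ and $T\subseteq B$, we may thus define the input-independent quantity
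\begin{align}
F(T,B)=H\big(Z_B\,\big|\,A_{[C-1]\setminus T}\big)\in[0,M].
\end{align}

\begin{lemma}\label{lem:key}
Let $B_j$ and $i_j$ be as above, with $B_p\subseteq[C-1]$. Let $\{i_1,\dots,i_j\}\subseteq T_j\subseteq B_j$ for each $j\in[p]$. Then every private scheme satisfies
\begin{align}
\sum_{j=1}^{p}F(T_j,B_j)-\sum_{j=1}^{p-1}F(T_j,B_{j+1})\geq K\log(p+1)-p\Delta.
\end{align}
\end{lemma}

\begin{Proof}
In experiment $p$, the answers $A_{[C-1]\setminus T_p}$ are functions of $\mathcal R$. Hence $H(U_p|\mathcal R)\leq F(T_p,B_p)$.

In experiment $j+1$, the answers $A_{[C-1]\setminus T_j}$ are functions of $(G_{j+1},\mathcal R)$. Hence
\begin{align}
H(U_j|U_{j+1},G_{j+1},\mathcal R)&\leq H\big(Z_{B_j}\,\big|\,Z_{B_{j+1}},A_{[C-1]\setminus T_j}\big)\\
&=F(T_j,B_j)-F(T_j,B_{j+1}).
\end{align}
The equality holds because, by \eqref{update}, $Z_{B_{j+1}}$ is a function of $Z_{B_j}$ and $A_{B_{j+1}\setminus B_j}$, and these answers are part of $A_{[C-1]\setminus T_j}$. Substituting both bounds into \eqref{peel} proves the lemma.
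\end{Proof}

Both remaining converses apply Lemma~\ref{lem:key} for $p=1,2,\dots$. We choose the sets so that, on average, the negative terms for $p$ cancel the positive terms for $p-1$.

\subsection{Converse for Theorem~\ref{thm:free}}
Let $n=W-1$. Every subset of $[n]$ is admissible and is contained in $[C-1]$. Let $f(j,b)$ be the average of $F(T,B)$ over all $T\subseteq B\subseteq[n]$ with $|T|=j$ and $|B\setminus T|=b$.

Fix $p\in[n]$, and order $[n]$ uniformly at random. Let $I$ be the set of the first $n-p$ clients, and let $i_1,\dots,i_p$ be the remaining ones. Put $T_j=\{i_1,\dots,i_j\}$ and $B_j=I\cup T_j$ for $j\in[p]$. Averaging Lemma~\ref{lem:key} gives
\begin{align}
\sum_{j=1}^pf(j,n-p)-\sum_{j=1}^{p-1}f(j,n-p+1)\geq K\log(p+1)-p\Delta.
\end{align}
With $S_p=\sum_{j=1}^pf(j,n-p)$ and $S_0=0$, the left side is $S_p-S_{p-1}$. Summing over $p\in[n]$ yields
\begin{align}
(W-1)M\geq S_n\geq K\log(W!)-\binom W2\Delta,
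\end{align}
which is \eqref{flower}. Since $W!\geq(W/e)^W$, every zero-error scheme has $M\geq K\log(W/e)$. Taking $W=C$ completes the proof of \eqref{frate}.\hfill$\blacksquare$

\subsection{Converse for Theorems~\ref{thm:scheduled} and~\ref{thm:batch}}
For positive integers $u,\ell$ with $u+\ell-1\leq C-1$, put $E(u,\ell)=F([u],[u+\ell-1])$. Let $N=2^{d-1}$. For $p\in[d]$, let
\begin{align}
\ell_p=2^{d-p},\qquad x_p=\frac1N\sum_{u=1}^NE(u,\ell_p).
\end{align}

Fix $p\in[d]$ and $u\in[N]$. For $j\in[p]$, take
\begin{align}
i_j=u+(j-1)\ell_p,\qquad T_j=[i_j],\qquad B_j=[u+j\ell_p-1].
\end{align}
Since $p2^{-p}\leq1/2$, we have $u+p\ell_p-1\leq2^d-1\leq C-1$. So Lemma~\ref{lem:key} applies, and it gives
\begin{align}\label{window}
\sum_{j=0}^{p-1}E(u+j\ell_p,\ell_p)-\sum_{j=0}^{p-2}E(u+j\ell_p,2\ell_p)\geq K\log(p+1)-p\Delta.
\end{align}

We average \eqref{window} over $u\in[N]$. All values of $E$ lie in $[0,M]$, so shifting the range of $u$ by $t$ changes an average by at most $tM/N$. Removing all the shifts $j\ell_p$ therefore costs at most
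\begin{align}
\left[\binom p2+\binom{p-1}2\right]\frac{\ell_pM}{N}=(p-1)^2\,2^{1-p}M.
\end{align}
Using $2\ell_p=\ell_{p-1}$ for $p\geq2$, and setting $x_0=0$, we obtain
\begin{align}
p\,x_p-(p-1)x_{p-1}+(p-1)^2\,2^{1-p}M\geq K\log(p+1)-p\Delta.
\end{align}
Now sum over $p\in[d]$. The first two terms telescope to $d\,x_d\leq dM$, and $\sum_{m\geq0}m^22^{-m}=6$. This proves \eqref{slower}.

Since $(d+1)!\geq(d/e)^d$, every zero-error scheme has $M/K\geq\log\log C-\log e-o(1)$, uniformly in $K$. This completes the proof of Theorem~\ref{thm:scheduled}.

A scheme with any batch size gives a scheduled scheme, by keeping only the sets $\emptyset,[1],\dots,[C]$. So the same bound holds for $\mu_W(C)$. Together with $\mu_W(C)\geq\log(W/e)$, this gives the lower bound in Theorem~\ref{thm:batch}.\hfill$\blacksquare$

\section{Conclusion and Discussion}
We determined, to first order, the size of the running aggregate that a server needs for one-message PSU with many submodels. If the aggregate is independent of the arrival order, the sums used in \cite{WU}, with one multiplier per index, are optimal up to a constant number of bits per submodel. If the order is fixed, the memory per submodel falls from $\log C$ to $(1+o(1))\log\log C$, and no private scheme does better.

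The following questions remain open. 1) The two sides of \eqref{srate} differ by $\log\log\log C+O(1)$. 2) We do not know whether rate $O(\log\log C)$ is possible with upload polynomial in $C$. 3) If the order is arbitrary but the aggregate may depend on it, our results only place the rate between $\log\log C-O(1)$ and $\log C+1$. 4) We have not determined the memory needed to tolerate drop-outs, or clients that collude with the server.

\end{document}
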